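# Convergence of GaLore with Carried-Over Adam States: An Energy-Based Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

GaLore runs Adam in a low-rank subspace and changes that subspace every $\tau$ steps. It keeps Adam's moment estimates when the basis changes, so that old momentum is applied in unrelated directions. Existing convergence rates avoid this feature by replacing Adam or by correcting its state. We analyze the uncorrected method on smooth nonconvex problems with bounded-variance noise. For every $\tau$, and with Adam's usual decay parameters, the gradient norm is $O(T^{-1/2}+b^{-1/2})$ after $T$ steps with batch size $b$. This gives the optimal order of sample complexity. We then determine the worst-case cost of the carried-over state at a fixed noise level $\sigma$: it is an error floor of order $\sigma\tau^{-3/4}$. The matching lower bound holds on a convex problem, without any compression, for every deterministic SVD routine. The floor disappears if each basis is drawn independently of the current mini-batch and has a random sign. In particular, Adam with uniformly random subspaces converges at rate $\tilde O(T^{-1/4})$ with batch size one.

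## 1 Introduction

Adam (Kingma & Ba, 2015) stores two numbers for every trainable parameter. Gradient low-rank projection, or GaLore (Zhao et al., 2024), reduces this memory cost by running Adam on a projection of the stochastic gradient $G_t$:

$$
g_t=P_t^\top G_t,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
$$

$$
\theta_{t+1}=\theta_t-\eta c_tP_t\frac{m_t}{\sqrt{v_t}+\epsilon}.
$$

Here $c_t$ is the bias correction. The basis $P_t$ is recomputed every $\tau$ steps from a singular value decomposition (SVD) of the gradient. The states $m_t$ and $v_t$ are left as they are at such a refresh, although their coordinates have changed meaning.

The original analysis of GaLore concerns plain gradient steps, a fixed projector, and gradients of a special form. He et al. (2025) showed that noise can make the SVD miss the true gradient, which prevents convergence. They also proved rates for exact gradients, large batches and isotropic noise, and for a variant with random subspaces called GoLore. These rates are for momentum SGD, with the momentum re-projected at each refresh. Robert et al. (2025) obtained rates for LDAdam, which transforms the optimizer state and adds error feedback.

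The closest result for an uncorrected state is due to Liang et al. (2024). They showed that a Hamiltonian decreases along the continuous-time dynamics, whatever the motion of the subspace. Their conclusion is asymptotic and assumes exact gradients. More recently, Thomas (2026) examined subspace rotation and optimizer state in GaLore-type training. Li et al. (2026) observed that, with a carried state, the trajectory depends on the basis and not only on its span.

To our knowledge, two questions have remained open. Does discrete-time GaLore converge with Adam and an uncorrected state? How much is lost by not correcting the state?

**Our results are as follows.**

- We prove one convergence bound for Adam in a changing subspace (Theorem 1). It includes bias correction, allows every $\tau\ge1$ and $\epsilon>0$, and does not assume bounded gradients.
- For GaLore, the bound gives the optimal orders of iteration and sample complexity with fixed $\beta_1$ and $\beta_2$ (Corollary 1).
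- For GoLore with Adam, it gives the rate $\tilde O(T^{-1/4})$ at batch size one (Corollary 2).
- For arbitrary bases, refreshes add an error floor $O(\sigma\tau^{-3/4})$ (Corollary 3). We prove a matching lower bound in which the loss tends to infinity (Theorem 2).

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and it is the Frobenius norm for matrices. Products, quotients, roots, absolute values and inequalities of vectors are entrywise. We write $\alpha:=1-\beta_2$. The letter $C$ denotes a constant depending only on $\beta_1$, and $X\lesssim Y$ means $X\le CY$.

### 2.1 Stochastic Optimization Problem

We seek a stationary point of $f:\mathbb R^D\to\mathbb R$, starting from a deterministic $\theta_1$. Let $\mathcal F_t$ contain all randomness up to and including step $t$.

**Assumption 1.**

(A1) The gradient $\nabla f$ is $L$-Lipschitz and $f(\theta_1)-\inf f\le\Delta$, where $L,\Delta>0$.

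(A2) $\mathbb E[G_t\mid\mathcal F_{t-1}]=\nabla f(\theta_t)$ and $\mathbb E[\|G_t-\nabla f(\theta_t)\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.

For a mini-batch of $b$ independent samples, each of variance at most $\sigma_1^2$, we can take $\sigma=\sigma_1/\sqrt b$.

### 2.2 GaLore and GoLore Optimizers

**Algorithm 1: Subspace Adam with carried-over states**

**Input:** $\theta_1$, learning rate $\eta>0$, decay parameters $\beta_1,\beta_2$, offset $\epsilon>0$, period $\tau$.

Set $m_0=v_0=0\in\mathbb R^d$. For $t=1,\dots,T$:

1. Obtain $G_t$.
2. If $\tau$ divides $t-1$, choose $P_t\in\mathbb R^{D\times d}$ with orthonormal columns. Otherwise set $P_t=P_{t-1}$.
3. Set $g_t=P_t^\top G_t$, $\;m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+\alpha g_t^2$.
4. Set $u_t=m_t/(\sqrt{v_t}+\epsilon)$ and $c_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)$.
5. Set $\theta_{t+1}=\theta_t-\eta c_tP_tu_t$.

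Bias correction is folded into the step size, as in Kingma & Ba (2015, Section 2). A step that chooses a basis is a *refresh*. The $\tau$ steps starting at a refresh form a *period*.

For a network, $\theta$ is a list of matrices and $P_t$ acts block by block. On an $n_1\times n_2$ block it is $X\mapsto OX$, where $O\in\mathbb R^{n_1\times d_1}$ has orthonormal columns. GaLore takes for $O$ the leading $d_1$ left singular vectors of that block of $G_t$. GoLore draws $O$ uniformly and independently. Let $\delta_0$ be the smallest ratio $d_1/n_1$ over the blocks.

A new basis must capture some of the gradient.

**Assumption 2.** There are $\delta\in(0,1]$ and $\zeta\ge0$ such that, at every refresh $r$,

$$
\mathbb E\|P_r^\top\nabla f(\theta_r)\|\ge\sqrt\delta\,\mathbb E\|\nabla f(\theta_r)\|-\zeta .
$$

**Proposition 1.** If the basis comes from the SVD of an estimate $\hat G_r$ with $\mathbb E\|\hat G_r-\nabla f(\theta_r)\|\le\hat\sigma$, then Assumption 2 holds with $\delta=\delta_0$ and $\zeta=2\hat\sigma$. For GoLore, it holds with $\delta=\delta_0/3$ and $\zeta=0$.

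We call a refresh rule *sign-symmetric* if, conditionally on $\mathcal F_{r-1}$, the basis $P_r$ is independent of $G_r$ and has the same law as $-P_r$. GoLore applied to all blocks is sign-symmetric. So is the SVD basis of an independent mini-batch after multiplication by one fair random sign.

Set $\chi=0$ for a sign-symmetric rule and $\chi=1$ otherwise. When $\chi=1$, the basis may depend in any way on the past and on the current mini-batch.

## 3 Convergence Analysis of Subspace Adam

### 3.1 An Energy That Does Not Depend on the Basis

The following inequality does not require the momentum to approximate the gradient.

**Lemma 1.** Let $x_t$ be real numbers, and let $\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)x_t$ with $\mu_0=0$. If $\lambda_t\ge0$ and $\beta_1^2\lambda_{t+1}\le\lambda_t$, then

$$
\sum_{t=1}^n\lambda_tx_t\mu_t\ge\frac{1-\beta_1}{2}\sum_{t=1}^n\lambda_tx_t^2 .
$$

*Proof.* Squaring $\beta_1\mu_{t-1}=\mu_t-(1-\beta_1)x_t$ gives

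$$
2(1-\beta_1)x_t\mu_t=\mu_t^2-\beta_1^2\mu_{t-1}^2+(1-\beta_1)^2x_t^2 .
$$

Multiply by $\lambda_t$ and sum. Every $\mu_t^2$ receives a nonnegative coefficient. ∎

This is a pathwise form of the kinetic-energy cancellation of Kondo & Iiduka (2026), who treat momentum SGD with deterministic learning rates growing by less than $\beta_1^{-2}$ per step. Related energies for adaptive methods appear in Barakat & Bianchi (2020) and Liang et al. (2024). We apply it to Adam's entrywise step sizes. They satisfy the growth condition on every sample path, including at refreshes, because the second moment is carried over.

Table 1 compares the available guarantees.

**Table 1: Convergence guarantees for subspace optimizers.**

| Work | Inner optimizer | State at a refresh | Guarantee |
|---|---|---|---|
| **Ours** | Adam | Carried over | Rates and sharp refresh floor |
| Zhao et al. (2024) | Gradient descent | Fixed projector | Structured gradients |
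| Liang et al. (2024) | Hamiltonian flows, including Adam's | Carried over | Continuous time, no noise, no rate |
| He et al. (2025) | Momentum SGD | Re-projected | Rates |
| Robert et al. (2025) | Modified Adam with error feedback | Transformed | Rates |

### 3.2 General Convergence Bound

**Conditions on the parameters.** We assume

$$
0<\beta_1\le\beta_2<1,\qquad \beta_2\ge\tfrac12,\qquad 2\tau\text{ divides }T,\qquad \alpha T\ge2\log(e/\alpha). \tag{1}
$$

These conditions allow $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.9,0.95)$. The last one requires the run to outlast the memory of the second moment.

**Theorem 1 (General bound).** Suppose that Assumptions 1 and 2 and condition (1) hold. Define

$$
\ell:=\log\Big(2+\frac{\sigma+\sqrt{L\Delta}+L\eta\sqrt d\,T^{3/2}}{\epsilon}\Big),\qquad
N:=d\min\Big\{\frac1\alpha,\;1+\frac{\ell}{\alpha T}\Big\}, \tag{2}
$$

$$
Q:=\frac{\Delta}{\eta T}+N\big(L\eta\,\tau^{\chi/2}+\sigma\sqrt\alpha\big)+\chi\frac{\sigma\sqrt N}{\tau^{3/2}} .
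$$

Then Algorithm 1 satisfies

$$
\sqrt\delta\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|
\le\zeta+C\Big(Q+\sqrt{Q(\sigma+\epsilon+L\eta)}+L\eta\tau\sqrt N+\chi\frac{\sigma}{\tau^{3/4}}\Big). \tag{3}
$$

Moreover, there is $C_0\ge1$, depending only on $\beta_1$, with the following property. If $\epsilon\ge C_0(L\eta\sqrt\tau+\sigma\sqrt\alpha)$, then (3) also holds with the dimension-free choice

$$
N:=\frac{\Delta}{\eta T\epsilon}+\frac{\sigma^2}{\epsilon^2}. \tag{4}
$$

**Remark 1.** The right side of (3) increases with $N$, and (2) gives $N\le d/\alpha$. The bound therefore stays finite as $\epsilon\to0$.

**Proof sketch of Theorem 1.** (Appendices A.2–A.4 contain the proof.) For short periods, Lemma 1 applied to $g_t$ is enough.

For long periods or sign-symmetric rules, we split the momentum into the current period's true gradients, its noise, and the inherited state. Lemma 1 handles the first part. The second has mean zero once Adam's denominator is replaced by a suitable surrogate. Under sign symmetry, so does the third.

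Without symmetry, we charge the inherited state against the descent made over the whole period. A large inherited momentum also makes the inherited second moment large. This limits its effect and produces the factor $\tau^{-3/2}$ in $Q$.

### 3.3 SVD Bases with Exact Gradients or Large Batches

GaLore has $\delta=\delta_0$ and $\zeta=2\sigma$ by Proposition 1. The proofs of all corollaries are in Appendix A.5.

**Corollary 1 (GaLore).** Suppose that Assumption 1 and (1) hold, and let $\rho:=\sqrt{\tau L\Delta/T}$. For every $\epsilon>0$ there is a learning rate such that GaLore satisfies

$$
\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|\lesssim
\begin{cases}
\dfrac{\rho+\sigma}{\sqrt{\delta_0}}, & \epsilon\ge2C_0(\rho+\sigma),\\[3mm]
\dfrac{\sqrt d\,\rho+d\sigma}{\sqrt{\alpha\delta_0}}, & \text{otherwise.}
\end{cases}
$$

With the other parameters fixed, accuracy $\gamma$ therefore takes $O(\gamma^{-2})$ steps with batch size $O(\gamma^{-2})$. The exponents $2$ for exact gradients and $4$ for samples match the general first-order lower bounds (Carmon et al., 2020; Arjevani et al., 2023). Some noise floor is unavoidable for this refresh rule, by the counterexample of He et al. (2025).

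### 3.4 Sign-symmetric Bases with a Constant Batch Size

**Corollary 2 (Sign-symmetric rules, including GoLore).** Suppose that the hypotheses of Theorem 1 hold with $\chi=\zeta=0$.

(i) Let $\alpha=2\log(eT)/T$ and $\eta=\sqrt{\Delta/(LT)}$. With all other parameters fixed, including any $\epsilon>0$ and $\tau\ge1$,

$$
\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|=O\Big(\Big(\frac{\log T}{T}\Big)^{1/4}\Big).
$$

(ii) For every sufficiently large $\epsilon$ there is a learning rate such that

$$
\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|\lesssim\frac1{\sqrt\delta}\bigg(\tau\sqrt{\frac{L\Delta}{T}}+\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}\bigg).
$$

In part (ii), Adam behaves like momentum SGD, which permits a comparison with He et al. (2025). Their mean-square bounds give factors $\delta^{-5/4}$ and $\delta^{-7/8}$ in the corresponding two terms for the expected norm. Both factors are $\delta^{-1/2}$ here, and no re-projection is needed.

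### 3.5 Arbitrary Bases with a Constant Batch Size

We now isolate the error that a small learning rate cannot remove.

**Corollary 3 (Error floor).** Suppose that Assumptions 1 and 2 hold, $\beta_1$ and $\beta_2$ are as in (1), and $\epsilon\le\sigma$. Let $F:=\sqrt d\,\alpha^{1/4}+\chi d^{1/4}\tau^{-3/4}$. Then

$$
\limsup_{\eta\to0}\ \inf_{t\ge1}\mathbb E\|\nabla f(\theta_t)\|\le\frac{\zeta+C\sigma(F+F^2)}{\sqrt\delta}.
$$

The first term of $F$ reflects the bias of Adam itself at a fixed $\beta_2$ (cf. Reddi et al., 2018), and it vanishes as $\beta_2\to1$. The second term comes from refreshes. Its dependence on $\sigma$ and $\tau$ is sharp.

**Theorem 2 (Matching lower bound).** For every $\beta_1\in(0,1)$ there are $c>0$ and $\tau_1$ with the following property. Suppose that

$$
\tau\ge\tau_1,\qquad 0<\alpha\le\frac1{2\tau},\qquad 0<\epsilon\le\frac{\sigma}{\sqrt\tau},\qquad \sigma^2\le L\Delta .
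$$

Run GaLore with rank $2$ on a single $2\times3$ matrix. Use any deterministic SVD routine, applied either to $G_t$ or to a conditionally independent copy of it.

There are a convex $f$ and stochastic gradients satisfying Assumption 1 such that, for every sufficiently small $\eta$, with probability at least $1/2$,

$$
f(\theta_t)\to\infty\qquad\text{and}\qquad\|\nabla f(\theta_t)\|\ge c\,\sigma\tau^{-3/4}\quad\text{for all }t.
$$

The proof is in Appendix A.6. Every basis in this example is a square orthogonal matrix, so $\delta=1$, $\zeta=0$ and $d=6$. For large $\tau$ and $\alpha\le\tau^{-3}$, Corollary 3 and Theorem 2 thus agree up to a factor depending only on $\beta_1$.

In the version with an independent copy, multiplying each basis by a random sign gives $\chi=0$. The floor then tends to zero with $\alpha$.

## 4 Discussion

### 4.1 Why Gradient Tracking Is Insufficient

A common way to analyze momentum is to show that $P_tm_t$ stays close to the projected gradient. With a carried state, this can fail even for a linear objective without noise: replacing $P_t$ by $-P_t$ reverses the stored direction. Lemma 1 survives this change because it holds for arbitrary input sequences.

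### 4.2 The Exponent $3/4$

The lower bound combines two coordinates. The first has gradient of order $\sigma/\tau$ and receives one noise spike every $2\tau$ steps. Its Adam denominator is of order $\sigma/\sqrt\tau$. If refreshes preserve only the harmful spikes, the loss rises by order $\eta\sigma\tau^{-3/2}$ per step.

The second coordinate has gradient $a$ and is noisy at almost every step. It lowers the loss by order $\eta a^2/\sigma$ per step. The two effects balance when $a$ is of order $\sigma\tau^{-3/4}$.

### 4.3 Scope

We use a constant base learning rate and no weight decay. We do not claim that the dependence on $d$, $\beta_1$ or $\beta_2$ is optimal. Theorem 2 is a worst-case statement under (A2). Its noise is a martingale difference sequence that does not depend on the iterates, but it is not i.i.d. The floor may be smaller for i.i.d. additive noise.

## 5 Conclusion

GaLore attains the optimal order of complexity without any correction of Adam's state. At a fixed noise level, carrying the state has a worst-case cost of order $\sigma\tau^{-3/4}$. Independent, sign-symmetric refreshes remove that cost.

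## Appendix A: Proofs

### A.1 Proof of Proposition 1

The leading singular vectors satisfy $\|P_r^\top\hat G_r\|\ge\sqrt{\delta_0}\|\hat G_r\|$. Two triangle inequalities give the first claim.

For a uniform $O$ and a fixed unit vector $x$, the variable $\|O^\top x\|^2$ has mean $d_1/n_1$. Its second moment is

$$
\frac{d_1(d_1+2)}{n_1(n_1+2)}\le3\Big(\frac{d_1}{n_1}\Big)^2 .
$$

Condition on $\mathcal F_{r-1}$ and put $X=\|P_r^\top\nabla f(\theta_r)\|$. Summing over columns and blocks gives $\mathbb EX^2\ge\delta_0\|\nabla f(\theta_r)\|^2$. Minkowski's inequality gives $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality,

$$
\mathbb EX\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{\delta_0/3}\,\|\nabla f(\theta_r)\|. \qquad\blacksquare
$$

### A.2 Notation and Elementary Estimates

Write $\beta=\beta_1$, and let $K\ge1$ be a constant to be chosen. Until it is chosen, implicit constants do not depend on $K$. Define

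$$
h_t=P_t^\top\nabla f(\theta_t),\qquad \xi_t=g_t-h_t,\qquad p_t=\min\{|g_t|,|h_t|\},\qquad \nu=L\eta+K\sigma\sqrt\alpha,
$$

$$
w_t=\frac1{\sqrt{v_t}+\epsilon+\nu},\qquad z_t=\frac{g_t}{\sqrt{v_t}+\epsilon},\qquad y_t=\frac{\sum_{s\le t}\beta^{t-s}|g_s|}{\sqrt{v_t}+\epsilon}.
$$

Both $|g_t|$ and $|h_t|$ are at most $p_t+|\xi_t|$. For every refresh rule, $\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.

For $s\le t$ we have

$$
c_t\lesssim1,\qquad c_s\lesssim c_t\le\sqrt{t-s+1}\,c_s,\qquad \beta c_{t+1}\le c_t. \tag{5}
$$

The two $\lesssim$ bounds use $1-\beta\le1-\beta^t\le1$. Since $(1-\beta_2^t)/t$ decreases, $c_t/c_s\le\sqrt{t/s}\le\sqrt{t-s+1}$. The last bound combines $(1-\beta_2^{t+1})/(1-\beta_2^t)\le(t+1)/t$ with

$$
\beta\frac{1-\beta^t}{1-\beta^{t+1}}=1-\frac{1-\beta}{1-\beta^{t+1}}\le\frac t{t+1}.
$$

Since $v_t\ge\beta^{t-s}v_s$, every $x>0$ satisfies

$$
\frac{\beta^{t-s}}{\sqrt{v_t}+x}\le\frac{\beta^{(t-s)/2}}{\sqrt{v_s}+x}. \tag{6}
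$$

By (5) and (6), Lemma 1 applies entrywise with the weights $c_t/(\sqrt{v_t}+\epsilon)$, and also with the weights $c_tw_t$.

We have $|z_t|\le\alpha^{-1/2}$. Using (6), followed by Cauchy–Schwarz and (5), we obtain

$$
\max\{|u_t|,|z_t|\}\le y_t\le\sum_{s\le t}\beta^{(t-s)/2}|z_s|\lesssim\alpha^{-1/2},\qquad
\sum_{t\le T}c_t\|y_t\|^2\lesssim\sum_{t\le T}c_t\|z_t\|^2. \tag{7}
$$

In particular, the iterates are deterministically bounded up to time $T$, and all expectations below are finite. If $t$ and $t+1$ lie in the same period, smoothness gives

$$
\|h_{t+1}-h_t\|\lesssim L\eta\|u_t\|. \tag{8}
$$

Call a step *clean* if it is not a refresh or if $\chi=0$. Let $\mathcal G_s$ be generated by $\mathcal F_{s-1}$ and $P_s$. At a clean step, $h_s$ is $\mathcal G_s$-measurable, $\mathbb E[\xi_s\mid\mathcal G_s]=0$, and $\mathbb E[\|\xi_s\|^2\mid\mathcal G_s]\le\sigma^2$. With sums restricted to $t\le T$, put

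$$
A=\mathbb E\sum_{t\text{ clean}}c_t\langle w_t,h_t^2\rangle,\qquad
\Pi=\mathbb E\sum_tc_t\langle w_t,p_t^2\rangle,\qquad
U=\mathbb E\sum_tc_t\|z_t\|^2,
$$

$$
B=\nu U,\qquad \mathcal E=B+\chi\big(L\eta\sqrt\tau\,U+\sigma\sqrt{TU}\,\tau^{-3/2}\big).
$$

The descent lemma gives

$$
f(\theta_{t+1})\le f(\theta_t)-\eta c_t\langle h_t,u_t\rangle+\tfrac L2\eta^2c_t^2\|u_t\|^2 .
$$

Summing and using (5) and (7), we find

$$
J:=\mathbb E\sum_tc_t\langle h_t,u_t\rangle\le\frac\Delta\eta+CL\eta U. \tag{9}
$$

### A.3 The Noise and the Inherited State

For a clean step $s$, define

$$
n_s=\begin{cases}(1-\beta)\xi_s+\beta m_{s-1},& s\text{ is a refresh},\\ (1-\beta)\xi_s,&\text{otherwise.}\end{cases}
$$

The first case occurs only when $\chi=0$. The next proof uses a surrogate denominator, in the manner of Ward et al. (2019) and Défossez et al. (2022).

**Lemma 2.** Summing over clean steps $s\le t$ in a common period,

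$$
\Big|\mathbb E\sum_{s,t}c_t\beta^{t-s}\langle w_th_t,n_s\rangle\Big|\lesssim\sqrt{(A+B)(B+A/K^2)} .
$$

*Proof.* Write $k=t-s$ and define the $\mathcal G_s$-measurable vectors

$$
\tilde v_{s,t}=\beta_2^{k+1}v_{s-1}+(1-\beta_2^{k+1})h_s^2,\qquad
\tilde w_{s,t}=\frac1{\sqrt{\tilde v_{s,t}}+\epsilon+\nu}.
$$

We have $\mathbb E\langle\tilde w_{s,t}h_s,\xi_s\rangle=0$. At a clean refresh, $\tilde w_{s,t}h_s$ is an odd function of $P_s$ given $\mathcal F_{s-1}$. Sign symmetry then gives $\mathbb E\langle\tilde w_{s,t}h_s,m_{s-1}\rangle=0$. In all cases,

$$
\mathbb E\langle\tilde w_{s,t}h_s,n_s\rangle=0. \tag{10}
$$

The vector $\tilde v_{s,t}$ is obtained from $v_t$ by replacing $g_s,\dots,g_t$ with $h_s$. The triangle inequality for a weighted Euclidean norm therefore gives

$$
\big|\sqrt{v_t}-\sqrt{\tilde v_{s,t}}\big|\le\sqrt\alpha\sum_{j=s}^t\big(|\xi_j|+|h_j-h_s|\big). \tag{11}
$$

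Since $\sqrt\alpha\,\tilde w_{s,t}|h_s|\le1$, it follows that

$$
|w_th_t-\tilde w_{s,t}h_s|\le w_tR_{s,t},\qquad
R_{s,t}:=\sum_{j=s}^t\big(2|h_j-h_s|+\sqrt\alpha\,\tilde w_{s,t}|h_s||\xi_j|\big). \tag{12}
$$

By (11) with $t=s$, we have $\mathbb E[1/w_s\mid\mathcal G_s]\le1/\tilde w_{s,s}+\sigma\sqrt\alpha\le2/\tilde w_{s,s}$. Also $\tilde v_{s,t}\ge\beta^k\tilde v_{s,s}$. Jensen's inequality now gives

$$
\tilde w_{s,t}\le\beta^{-k/2}\tilde w_{s,s}\le2\beta^{-k/2}\,\mathbb E[w_s\mid\mathcal G_s].
$$

For $j\ge s$, every entry of $\mathbb E[\xi_j^2\mid\mathcal G_s]$ is at most $\sigma^2$. Moreover, $\alpha\sigma^2\le\nu^2/K^2$ and $\tilde w_{s,t}\le1/\nu$. Hence

$$
\mathbb E\|\sqrt\alpha\,\tilde w_{s,t}h_s\xi_j\|^2\le\frac{2\nu}{K^2}\beta^{-k/2}\,\mathbb E\langle w_s,h_s^2\rangle .
$$

By (8), $\|h_j-h_s\|^2\lesssim\nu^2k\sum_{l=s}^{t-1}\|u_l\|^2$. Fix $k$ and sum over admissible $s$. Using (5) and (7),

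$$
\mathbb E\sum_sc_s\|R_{s,s+k}\|^2\lesssim(k+1)^4\beta^{-k/2}\,\nu\,(B+A/K^2). \tag{13}
$$

The vector $n_s$ equals either $m_s-(1-\beta)h_s$ or $(1-\beta)(g_s-h_s)$. Thus $w_s|n_s|\le y_s+w_s|h_s|$, and

$$
\mathbb E\sum_{s\text{ clean}}c_s\|w_sn_s\|^2\lesssim(A+B)/\nu. \tag{14}
$$

Finally, (5) and (6) give $c_t\beta^kw_t\le\sqrt{k+1}\,\beta^{k/2}c_sw_s$. By (10), (12), Cauchy–Schwarz, (13) and (14), the terms with lag $k$ contribute at most

$$
C(k+1)^{5/2}\beta^{k/4}\sqrt{(A+B)(B+A/K^2)} .
$$

This is summable over $k\ge0$. ∎

When $\chi=1$, let $I_r$ be the period starting at the refresh $r$, and define

$$
\hat h_r=\max_{t\in I_r}|h_t|,\qquad V=\mathbb E\sum_{r\text{ refresh}}c_r\langle\hat h_r,y_r\rangle .
$$

When $\chi=0$, put $V=0$. Since $w_rp_r^2\le|z_r||h_r|$, in both cases

$$
\Pi\le A+V. \tag{15}
$$

**Lemma 3.** If $\chi=1$ and $\tau\ge2$, then

$$
V\lesssim\frac{A+V}{\sqrt\tau}+\sqrt{A\mathcal E}+\mathcal E .
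$$

*Proof.* With sums over $t\in I_r\setminus\{r\}$, define the vectors

$$
\Gamma_r=\sum_t|h_t-h_{t-1}|,\qquad q_r=\sum_tw_th_t^2,\qquad
M_r=\sqrt{v_r}+\epsilon+\nu+\Big(\alpha\sum_t\xi_t^2\Big)^{1/2}.
$$

Throughout the period, $1/w_t\le M_r+\sqrt{\alpha\tau}\,\hat h_r$. In each coordinate, either $\hat h_r\le2\Gamma_r$, or $|h_t|\ge\hat h_r/2$ for all $t\in I_r$. In the second case,

$$
q_r\ge\frac{\tau\hat h_r^2}{8(M_r+\sqrt{\alpha\tau}\,\hat h_r)}.
$$

Solving this quadratic inequality shows that, in either case,

$$
\hat h_r\lesssim\Gamma_r+q_r\sqrt{\alpha/\tau}+\sqrt{q_rM_r/\tau}. \tag{16}
$$

By (5), (7) and (8),

$$
\mathbb E\sum_rc_r\|\Gamma_r\|^2\lesssim L^2\eta^2\tau U,\qquad
\mathbb E\sum_rc_r\|q_r\|_1\lesssim A,\qquad
\mathbb E\sum_rc_r\|y_r\|^2\lesssim U .
$$

Insert (16) into the definition of $V$. Apply Cauchy–Schwarz to the first and third terms, and $y_r\lesssim\alpha^{-1/2}$ to the second. This gives

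$$
V\lesssim L\eta\sqrt\tau\,U+\frac A{\sqrt\tau}+\sqrt{\frac{AZ}\tau},\qquad
Z:=\mathbb E\sum_rc_r\langle M_r,y_r^2\rangle. \tag{17}
$$

It remains to bound $Z$. The vector $y_r$ is $\mathcal F_r$-measurable, and

$$
\mathbb E[M_r\mid\mathcal F_r]\le\sqrt{v_r}+\epsilon+2\nu\sqrt\tau .
$$

The last term contributes at most $C\sqrt\tau B$ to $Z$. For the other terms, Cauchy–Schwarz and (6) give

$$
(\sqrt{v_r}+\epsilon)y_r^2\lesssim\sum_{s\le r}\beta^{(r-s)/2}g_sz_s .
$$

Omitting the index $s$, we have $gz=wg^2+\nu wgz\le wg^2+\nu z^2$. We also have

$$
wg^2\le w|g|(p+|\xi|)\le\tfrac12wg^2+\tfrac12wp^2+|z||\xi| .
$$

Therefore $gz\le wp^2+2|z||\xi|+\nu z^2$.

For a fixed lag $k=r-s$, there are at most $T/\tau$ indices $s$. Over these indices,

$$
\mathbb E\sum_sc_s\|z_s\|\|\xi_s\|\lesssim\sigma\sqrt{TU/\tau}.
$$

Using $c_r\le\sqrt{k+1}\,c_s$ and summing over $k$, we obtain

$$
Z\lesssim\Pi+\sqrt\tau B+\sigma\sqrt{TU/\tau}.
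$$

By (15), $Z/\tau\lesssim(A+V)/\tau+\mathcal E$. Substitution into (17) proves the lemma. ∎

### A.4 Proof of Theorem 1

Let $N_0=U/T$, and let $Q_0$ be $Q$ with $N_0$ in place of $N$. We prove (3) for $N_0$ and then show $N_0\lesssim N$.

**Step 1: Long periods or sign symmetry.** Suppose that $\chi=0$ or $\tau\ge2$. For a clean step $t$ in the period starting at $r$,

$$
u_t=w_tm_t+\nu w_tu_t,
$$

$$
m_t=(1-\beta)\sum_{s=r+\chi}^t\beta^{t-s}h_s+\sum_{s=r+\chi}^t\beta^{t-s}n_s+\chi\beta^{t-r}m_r .
$$

Insert these identities into $J$. There are four contributions.

- The sum involving $h_s$ contributes at least $(1-\beta)A/2$, by Lemma 1 applied within each period.
- The sum involving $n_s$ is bounded by Lemma 2.
- The term $\chi\beta^{t-r}m_r$ and the steps that are not clean contribute at most $CV$ in absolute value, by (5)–(7).
- The term $\nu w_tu_t$ contributes at most $C\sqrt{AB}$ in absolute value, because $\nu w_t\le1$.

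Combine these bounds with (9), and with Lemma 3 if $\chi=1$. For some $C_1\ge1$ depending only on $\beta$,

$$
A+V\le C_1\Big[\frac\Delta\eta+\mathcal E+\sqrt{(A+V)\mathcal E}+\Big(\frac1K+\frac\chi{\sqrt\tau}\Big)(A+V)\Big].
$$

Now fix $K=4C_1$ and $\tau_0=16C_1^2$. If $\chi=0$ or $\tau\ge\tau_0$, the last term can be absorbed into the left side. Young's inequality and (15) then give

$$
\Pi\le A+V\lesssim\Delta/\eta+\mathcal E\lesssim TQ_0. \tag{18}
$$

**Step 2: Short periods.** Suppose that $\chi=1$ and $\tau<\tau_0$. Write $h_t=g_t-\xi_t$ and apply Lemma 1 to $g_t$ over the whole run, across all refreshes. This gives

$$
J\ge\frac{1-\beta}2\,\mathbb E\sum_tc_t\langle g_t,z_t\rangle-\mathbb E\sum_tc_t\|\xi_t\|\|u_t\|
\ge\frac{1-\beta}2\,\Pi-C\sigma\sqrt{TU}.
$$

Since $\tau\lesssim1$, (9) again gives $\Pi\lesssim TQ_0$.

**Step 3: Removing the denominators.** We use a self-bounding argument similar to that of Wang et al. (2023). Put

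$$
\omega=\sigma+\epsilon+\nu,\qquad S_t=\sqrt{\|v_t\|_1+\omega^2},\qquad \pi_t=\mathbb E\langle w_t,p_t^2\rangle .
$$

Every entry of $1/w_t$ is at most $2S_t$. From $S_t^2=\beta_2S_{t-1}^2+\alpha(\|g_t\|^2+\omega^2)$ we get

$$
S_t\le\sqrt{\beta_2}\,S_{t-1}+\alpha\frac{2\|p_t\|^2+2\|\xi_t\|^2+\omega^2}{S_t}.
$$

Thus $\mathbb ES_t\le\sqrt{\beta_2}\,\mathbb ES_{t-1}+\alpha(4\pi_t+3\omega)$. Let $\mathcal W=\{T/2+1,\dots,T\}$, which is a union of periods. Unrolling the recursion with $1-\sqrt{\beta_2}\ge\alpha/2$ gives

$$
\sum_{t\in\mathcal W}\mathbb ES_t\le3T\omega+8\sum_{s\le T}\beta_2^{(T/2-s)_+/2}\,\pi_s .
$$

If $s\ge1/\alpha$, then $c_s\ge1/2$. By (1), this includes every $s\in\mathcal W$. If $s<1/\alpha$, then (1) gives

$$
\beta_2^{(T/2-s)_+/2}\le e^{1/2-\alpha T/4}\le\sqrt\alpha\le c_s .
$$

Consequently,

$$
\sum_{t\in\mathcal W}\mathbb ES_t\lesssim T\omega+\Pi\lesssim T(\omega+Q_0). \tag{19}
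$$

Every vector $x$ satisfies $\|x\|\le\sqrt{2S_t\langle w_t,x^2\rangle}$. When (18) applies, take $x=h_t$ and let $\mathcal W'$ be the set of clean steps in $\mathcal W$. In the case of Step 2, take $x=p_t$ and $\mathcal W'=\mathcal W$, and use $\mathbb E\|h_t\|\le\mathbb E\|p_t\|+\sigma$ and $\tau\lesssim1$. In both cases $|\mathcal W'|\ge T/4$. Cauchy–Schwarz and (19) yield

$$
\frac1{|\mathcal W'|}\sum_{t\in\mathcal W'}\mathbb E\|h_t\|\lesssim\sqrt{Q_0(\omega+Q_0)}+\chi\sigma\tau^{-3/4}. \tag{20}
$$

Let $r(t)$ be the first step of the period containing $t$. By (7), (8) and $c_t\ge1/2$ on $\mathcal W$,

$$
\frac1{|\mathcal W'|}\sum_{t\in\mathcal W'}\mathbb E\|h_t-h_{r(t)}\|
\lesssim\frac{L\eta\tau}T\sum_{t\in\mathcal W}\mathbb E\|u_t\|\lesssim L\eta\tau\sqrt{N_0}.
$$

Add this to (20) and apply Assumption 2 at the steps $r(t)$. Since $\omega\lesssim\sigma+\epsilon+L\eta$, we obtain (3) for $N_0$.

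**Step 4: Bounding $N_0$.** The bound $|z_t|\le\alpha^{-1/2}$ gives $N_0\lesssim d/\alpha$. As in Défossez et al. (2022), we also have

$$
\alpha z_t^2\le1-\frac{\beta_2v_{t-1}+\epsilon^2}{v_t+\epsilon^2}\le\log\frac{v_t+\epsilon^2}{\beta_2(v_{t-1}+\epsilon^2)} .
$$

Because $\log(1/\beta_2)\le2\alpha$, summation gives

$$
\sum_tz_t^2\le2T+\alpha^{-1}\log(1+v_T/\epsilon^2).
$$

By (A1), (7) and $1/\alpha\le T$, we have $\|\nabla f(\theta_t)\|\lesssim\sqrt{L\Delta}+L\eta\sqrt d\,T^{3/2}$. Each entry of $\mathbb Ev_T$ is at most $\sigma^2+\max_t\mathbb E\|\nabla f(\theta_t)\|^2$. Jensen's inequality gives $N_0\lesssim d(1+\ell/(\alpha T))$. This proves the theorem for the choice (2).

Finally, suppose that $\epsilon\ge C_0(L\eta\sqrt\tau+\sigma\sqrt\alpha)$ with $C_0\ge K$. Then $\epsilon\ge\nu$, so $z_t^2\le4w_tp_t^2/\epsilon+2\xi_t^2/\epsilon^2$. Together with $\Pi\lesssim TQ_0$, this gives

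$$
N_0\le\frac C\epsilon\Big(\frac\Delta{\eta T}+\frac\epsilon{C_0}N_0+\sigma\sqrt{N_0}\Big)+\frac{C\sigma^2}{\epsilon^2}.
$$

Take $C_0\ge2C$ and apply Young's inequality. It follows that $N_0\lesssim N$ for the choice (4). ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** In the first case, take $\eta=\epsilon/(2C_0L\tau)$. The choice (4) is then allowed, and

$$
N\lesssim\frac{(\rho+\sigma)^2}{\epsilon^2},\qquad Q\lesssim\frac{(\rho+\sigma)^2}{\epsilon},\qquad \sigma+L\eta\tau\lesssim\epsilon .
$$

Every term on the right of (3) is at most $C(\rho+\sigma)$.

In the second case, use $N=d/\alpha$, as permitted by Remark 1, and take $\eta=\sqrt{\Delta/(N\tau LT)}$. Then $L\eta\tau\sqrt N=\rho$. Both $Q$ and $\sigma+\epsilon+L\eta$ are at most $C(\sqrt d\,\rho+d\sigma)/\sqrt\alpha$. ∎

**Corollary 2.** In (i), $\ell=O(\log T)$, so $N=O(d)$ and $Q=O(\sqrt{\log T/T})$. Substitute these into (3).

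In (ii), take $\eta=\lambda\epsilon$ with

$$
\lambda=\min\Big\{\frac1{2C_0L\tau},\ \sqrt{\frac{\Delta}{L\sigma^2T}}\Big\}.
$$

The choice (4) is allowed for $\epsilon\ge2C_0\sigma$. As $\epsilon\to\infty$, we have $Q\to0$ and

$$
\lim\epsilon Q\le\frac{2\Delta}{\lambda T}+L\lambda\sigma^2\lesssim\frac{\tau L\Delta}T+\sigma\sqrt{\frac{L\Delta}T}.
$$

Moreover, $L\eta\le\epsilon$ and $L\eta\tau\sqrt N\le\sqrt{\Delta/(\lambda T)}+\tau\sqrt{L\Delta/T}$. The claim follows from (3). ∎

**Corollary 3.** In (2), $N\to d$ as $T\to\infty$ with $\eta$ fixed. If we then let $\eta\to0$, the quantity $Q$ tends to

$$
\sigma\big(d\sqrt\alpha+\chi\sqrt d\,\tau^{-3/2}\big)\le\sigma F^2 .
$$

Substitute into (3) and use $\epsilon\le\sigma$. ∎

### A.6 Proof of Theorem 2

Dividing $f$, $G_t$ and $\epsilon$ by a common factor leaves Adam's steps unchanged, so we may assume $\sigma=2$. We first consider the linear function $\langle H,\theta\rangle$, with $\theta_1=0$ and

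$$
H=\begin{pmatrix}a_1&a_2&0\\0&0&0\end{pmatrix},\qquad a_1=\frac\kappa\tau,\qquad a_2=\frac\kappa{\tau^{3/4}} .
$$

Here $\tau\ge2$, and $\kappa\in(0,1/2]$ will depend only on $\beta=\beta_1$.

**The noise.** Divide time into cycles with positions $1,\dots,2\tau$. Refreshes occur at positions $1$ and $\tau+1$. Set $G_t=H$, with the following exceptions. All random signs are independent.

1. At position $\tau$, column 1 is $(s,s')^\top\in\{\pm1\}^2$, with means $(a_1,0)$. We call this the spike.
2. At every position that is not a refresh, column 2 consists of two signs with means $(a_2,0)$.
3. At position $\tau+1$, if $s=+1$, entry $(2,3)$ is a fair sign.

The sequence $G_t-H$ is a martingale difference sequence with conditional variance at most $4$.

**The bases.** At position $1$, the input to the SVD is $H$. Its left factor is a fixed diagonal sign matrix $O^0$.

At position $\tau+1$, if $s=-1$, the input is again $H$ and the factor is again $O^0$. If $s=+1$, the two rows of the input are orthogonal and the second is longer. The factor is then an antidiagonal sign matrix.

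Thus every factor $O_t$ is a signed permutation, and during the second period of a cycle,

$$
e_1^\top O_t(O^0)^\top e_1=\mathbf 1\{s=-1\}. \tag{21}
$$

These statements also hold when the SVD uses an independent copy of $G_t$.

**The denominators.** Each entry in column 1 of $g_t^2$ equals $1$ once per cycle and is at most $a_1^2$ otherwise. Since $2\alpha\tau\le1$, we have $\beta_2^{2\tau}\ge1/4$ and $\alpha\tau\le1-\beta_2^{2\tau}\le2\alpha\tau$. Summing geometric series shows that, after a deterministic time, both entries in column 1 of $v_t$ lie in $[1/(16\tau),2/\tau]$.

Each entry in column 2 of $g_t^2$ equals $1$ at least once in any two consecutive steps. Both entries in that column of $v_t$ are therefore eventually at least $1/4$.

Let $\psi_{t,i}$ be the entry of $1/(\sqrt{v_t}+\epsilon)$ in column $i$ and in the row that $O_t$ sends to row 1. Since $\epsilon\le2/\sqrt\tau$, after a deterministic time,

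$$
\frac{\sqrt\tau}4\le\psi_{t,1}\le4\sqrt\tau,\qquad \psi_{t,2}\le2,\qquad \frac12\le c_t\le2. \tag{22}
$$

**The drift.** The process $Y_t=\langle H,\theta_t\rangle/\eta$ does not depend on $\eta$. Its increments are

$$
Y_{t+1}-Y_t=-c_t(1-\beta)\sum_{i=1}^2a_i\psi_{t,i}\sum_{l\le t}\beta^{t-l}\,e_1^\top O_tO_l^\top G_le_i .
$$

Sum these increments over a cycle in which (22) holds, and condition on the earlier cycles. Given also $s$ and the inputs to the SVD, all $O_t$ and $\psi_{t,i}$ in the cycle are determined. The sign $s'$ and the signs in column 2 are independent of these variables. The expected contributions satisfy the following bounds.

- Column 2 of the current cycle contributes at least $-C\tau a_2^2$. Column 2 of earlier cycles contributes at least $-Ca_2$.
- The steps without a spike contribute at least $-C\tau^{3/2}a_1^2$ through column 1.
- Earlier spikes are at least $\tau$ steps old. They contribute at least $-Ca_1\sqrt\tau\beta^\tau$.
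- The sign $s'$ contributes zero.
- At position $\tau$, the denominator does not depend on $s$. There $s$ contributes at least $-Ca_1^2\sqrt\tau$.
- By (21), every later contribution of $s$ in the cycle is nonnegative. Since $\Pr(s=-1)\ge1/4$, position $\tau+1$ alone contributes at least $\beta(1-\beta)a_1\sqrt\tau/32$.

The conditional expected increase of $Y_t$ over the cycle is therefore at least

$$
\frac\kappa{\sqrt\tau}\Big(\frac{\beta(1-\beta)}{32}-C\big(\kappa+\beta^\tau+\tau^{-1/4}\big)\Big).
$$

This is positive if $\kappa$ is small and $\tau\ge\tau_1$ is large, with both choices depending only on $\beta$. We also take $\tau_1$ large enough to ensure $\beta\le\beta_2$, so that the increments are bounded by (7).

The strong law for bounded martingale differences now gives $Y_t\to\infty$ almost surely. Hence there is $y>0$ with $\Pr(\inf_tY_t\ge-y)\ge1/2$.

**An objective that is bounded below.** Define $\phi$ by $\phi(0)=0$ and

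$$
\phi'(x)=\min\{1,\max\{0,\,2+2x/\Delta\}\}.
$$

Let $f(\theta)=\phi(\langle H,\theta\rangle)$. This function is convex and satisfies $f(0)-\inf f\le\Delta$. Its gradient has Lipschitz constant at most $2\|H\|^2/\Delta\le\sigma^2/\Delta\le L$.

Add the noise sequence constructed above to $\nabla f$. The resulting run agrees with the linear run as long as $\eta Y_t\ge-\Delta/2$. If $\eta\le\Delta/(2y)$, this holds for all $t$ with probability at least $1/2$. On that event, almost surely $f(\theta_t)=\eta Y_t\to\infty$, and

$$
\|\nabla f(\theta_t)\|=\|H\|\ge\kappa\tau^{-3/4}\quad\text{for all }t .
$$

This proves the theorem with $c=\kappa/2$. ∎
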